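# Maximum Likelihood Thresholds for Clustered Precision Matrices with an Intercept

Claude

*Autonomous unpublished manuscript*

## 1 Unknown Membership

We study the hard-constrained problem of Hu (2021),

$$
\begin{aligned}
\min_{U,\Theta_r}\quad & \mathcal L(U,\Theta_r)=\sum_{k=1}^K\big[\langle S_k,\Omega_k\rangle-\log\det\Omega_k\big]\\
s.t.\quad & \Omega_k=\Theta_0+\sum_{r=1}^R u_{kr}\Theta_r\succ0,\qquad \|\Theta_r\|_0\le s_r\quad(0\le r\le R),\\
& \|u_{\cdot r}\|_2=1,\qquad \sum_{k=1}^K u_{kr}=0\quad(r\in[R]),\\
& \text{each row of }U\text{ has at most one nonzero entry.}
\end{aligned}\tag{1}
$$

The last constraint, implicit in Hu (2021), places each category in at most one group. Hu's lemmas concern some *local* minimizer. We ask how many samples per category are needed for a *global* minimizer to exist almost surely.

With many categories, no sparsity constraint and $R\ge3$, the answer is about $p/(1+\sqrt{2R-2})$. This number does not improve with $K$, and it decreases when groups are added. Theorem 1 gives the exact threshold. When $s_1,\dots,s_R$ are large enough, it also gives the exact number of edges that the intercept can be allowed.

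**Notations.**

1. The data $X_k\in\mathbb R^{p\times n}$ are independent, with i.i.d. $\mathcal N(0,\Sigma_k)$ columns, and $S_k=X_kX_k^\top/n$. The $\Sigma_k\succ0$ are arbitrary, so the model need not be correct. They are *$\tau$-bounded* if all their eigenvalues lie in $[\tau,1/\tau]$.
2. The norm $\|\cdot\|_0$ counts all nonzero entries. We assume $K\ge2R$ and $s_0\ge p$, which makes (1) feasible. Put $s=\max_{r\in[R]}s_r$ and $\sigma=\min\{p,\sqrt{s_0+s}\}$.
3. Write $T(j)=j(j+1)/2$. For an integer $\rho\ge0$, put
$$
d_\rho=\begin{cases}\rho n^2+1,&\rho\ne1,\\ T(n+1)-1,&\rho=1,\end{cases}\qquad w_\rho=\min\{w\in\mathbb N:T(w)\ge d_\rho\}.
$$
Thus $w_0=1$, $w_1=n+1$, and $|w_\rho-n\sqrt{2\rho}|\le1$ for $\rho\ge2$.
4. For an integer $m\ge1$, put
$$
v(m,\rho)=m+w_\rho,\qquad e(m,\rho)=d_\rho+(m-1)w_\rho+\binom m2 .
$$
These satisfy $\binom v2-e=T(w_\rho)-d_\rho\in[0,w_\rho-1]$.
5. Given $U$, the set $J_r$ is the support of $u_{\cdot r}$, with the zero rows of $U$ added to $J_1$. The extreme entries of $u_{\cdot r}$ are $u_r^-<0<u_r^+$. We split $J_r$ into the sets $J_r^+$ and $J_r^-$ where these are attained, and the remainder $J_r^\circ$.
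6. An *escape direction* consists of a feasible $U$ and symmetric matrices $N\ne0$, $M_1,\dots,M_R$ such that $N$ has at most $s_0-p$ nonzero off-diagonal entries, $\|M_r\|_0\le s_r$, and
$$
N_k:=N+\sum_r u_{kr}M_r\succeq0,\qquad N_kX_k=0\qquad(k\in[K]).
$$

**Theorem 1.** *Take $v=v(n,R-1)$ and $e=e(n,R-1)$.*

*(a) Suppose $nK\ge3R\sigma$. If $p<v$, or $s_0<p+2e$, or $s<v+2e$, then (1) has a global minimizer almost surely.*

*(b) If $p\ge v$, $s_0\ge p+2e$, and $s_r\ge v^2$ for all $r\in[R]$, then $\inf\mathcal L=-\infty$ with positive probability. For $\tau$-bounded covariances this probability is at least $1-(1-\eta)^{\lfloor K/(2R-1)\rfloor}$, where $\eta>0$ depends only on $n,R,\tau$.*

**Remark 1.** Without sparsity constraints, and for $nK\ge3Rp$, a global minimizer exists almost surely if and only if

$$
p\le n\quad(R=1),\qquad p\le2n\quad(R=2),\qquad \binom{(p-n)_++1}{2}\le(R-1)n^2\quad(R\ge3).
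$$

With sparsity constraints, $p\ge v$ and all $s_r\ge v^2$, the condition under $nK\ge3R\sigma$ is that the intercept is allowed fewer than $e$ edges. For $n=10$ the critical values are as follows.

| $R$ | 1 | 2 | 3 | 9 |
|---|---|---|---|---|
| critical dimension $v$ | 11 | 21 | 30 | 50 |
| critical number of edges $e$ | 55 | 209 | 426 | 1206 |

For $\tau$-bounded covariances and $K\to\infty$, with the other quantities fixed, this is a zero–one law. Above the threshold, "local" cannot be replaced by "global" in Hu's Lemma 1, however large $nK$ is.

The gain from additional groups comes from the constraints $\sum_ku_{kr}=0$, which are therefore more than a normalization. If they are dropped, then for every $R$ the objective is unbounded once $p>n$ and $s_1\ge(n+1)^2$. To see this, support $u_{\cdot1}$ on category 1 and take $\Theta_0=I$, $\Theta_1=txx^\top$ with $x^\top X_1=0$ and $\|x\|_0\le n+1$, and all other $\Theta_r=0$.

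**Remark 2.** Existence thresholds for a single graphical model were studied by Buhl (1993), Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024). Blekherman and Sinn (2019) found a square-root law for complete bipartite graphs. Exact thresholds are known for matrix normal models (Drton et al., 2021; Derksen and Makam, 2021) and for generic linear concentration models (Bernstein et al., 2023). Homs et al. (2026) treat colored graphs. These results do not cover (1), which is a union of a continuum of non-generic linear models.

We borrow three ideas from this literature: the criterion by semidefinite escape directions, dimension counts on incidence sets, and bounds from vertex elimination. The main additional tool is Lemma 4, a sharp bound on the dimension of the semidefinite matrices of given rank in an *arbitrary* linear space. It lets us treat all supports at once.

**Remark 3.** Theorem 1 does not claim a threshold for $nK<3R\sigma$. It also leaves open the case where $s\ge v+2e$ but some $s_r<v^2$. If $s_1=\dots=s_R$, this case covers at most $2(w_{R-1}-1)$ values of $s$. We make no claim about uniqueness or accuracy of the global minimizer.

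*Proof of Theorem 1.* The lemmas cited here are proved in Section 3. By Lemma 1, it suffices to decide whether an escape direction exists.

(a) Almost surely, every minor of $(X_1,\dots,X_K)$ is nonzero. Suppose a nonzero symmetric matrix annihilates $j$ sample vectors. Each of its nonzero rows then has at least $j+1$ nonzero entries. By symmetry, it has at least $j+1$ nonzero rows. Hence:

$(\ast)$ A symmetric matrix with at most $s_0+s$ nonzero entries that annihilates at least $\sigma$ sample vectors is zero.

Take an escape direction, and write $N=P_r+Q_r$ as in Lemma 2. Each of $N,P_r,Q_r$ has at most $s_0+s$ nonzero entries. Some group, say group $R$, has at least $K/R$ categories. So one of $J_R^+,J_R^-,J_R^\circ$ carries at least $nK/(3R)\ge\sigma$ sample vectors.

By Lemma 2(a) and $(\ast)$, one of $P_R,Q_R,N$ vanishes. Since $N\neq0$, we have $N=P_R$ or $N=Q_R$. In both cases $N$ is a multiple of $M_R$, and

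$$
\|N\|_0\le s,\qquad NX_{k_0}=0\quad\text{for some }k_0\in J_R. \tag{2}
$$

For each $r<R$, choose $k_r^\pm\in J_r^\pm$. Lemma 2(a) gives $N\succeq0$ and

$$
X_{k_r^+}^\top NX_{k_r^-}=0\qquad(r<R). \tag{3}
$$

The $2R-1$ categories in (2) and (3) are distinct, and there are finitely many ways to choose them. Apply Lemma 3(a) with $(m,\rho)=(n,R-1)$. Almost surely, $N$ has at least $v$ nonzero diagonal entries and at least $2e$ nonzero off-diagonal entries. This forces $p\ge v$, $s_0\ge p+2e$ and $s\ge v+2e$, which proves (a).

(b) Form $\lfloor K/(2R-1)\rfloor$ disjoint batches of $2R-1$ categories, and look only at the first $v$ coordinates. The batches fall in the open set of Lemma 3(b) independently, each with positive probability. For $\tau$-bounded covariances, their densities are uniformly bounded below on a fixed ball in that set. So each probability is at least some $\eta(n,R,\tau)>0$.

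Suppose one batch falls in the set, and label its categories $k_0$ and $k_r^\pm$ for $r<R$. We obtain a nonzero $N\succeq0$, supported on a $v\times v$ block, that satisfies $NX_{k_0}=0$ and (3) and has at most $2e$ nonzero off-diagonal entries.

For $r<R$, let group $r$ be $\{k_r^+,k_r^-\}$ with loadings $\pm1/\sqrt2$, and take $P_r,Q_r$ from Lemma 2(b). Put the other $g=K-2R+2\ge2$ categories in group $R$, with loadings proportional to $g-1$ at $k_0$ and to $-1$ elsewhere. Take $P_R=N$ and $Q_R=0$. By Lemma 2(a), these choices define matrices $M_r$, supported on the same block, that complete an escape direction. ∎

## 2 Known Membership

We now minimize the objective of (1) with $U$ restricted in one of two ways.

**Notations.**

1. *Known loadings.* The matrix $U$ is fixed, $K>2R$, and each column of $U$ attains its maximum once and its minimum once. Put $(m,\rho)=(n(K-2R),R)$.
2. *Known groups.* A partition $I_1,\dots,I_R$ of $[K]$ with $|I_r|\ge2$ is fixed. The loadings are estimated subject to $u_{kr}=0$ for $k\notin I_r$. Put $(m,\rho)=(nR,0)$.
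3. In both cases, $v=v(m,\rho)$ and $e=e(m,\rho)$.

**Theorem 2.** *(a) In the case of known groups, suppose $n|I_r|\ge3\sigma$ for all $r$. In either case, if $p<v$ or $s_0<p+2e$, then a global minimizer exists almost surely.*

*(b) In either case, if $p\ge v$, $s_0\ge p+2e$, and $s_r\ge v^2$ for all $r\in[R]$, then $\inf\mathcal L=-\infty$ with positive probability. For $\tau$-bounded covariances, this probability tends to one as $p\to\infty$ with $n,K,R,\tau$ fixed.*

**Remark 4.** Take $R\ge3$, no sparsity constraints, and the assumptions of part (a) of each theorem. The largest dimension for which a minimizer exists almost surely is then the following, up to an additive error of at most 2.

| Information available | Largest $p$ |
|---|---|
| none | $n(1+\sqrt{2R-2})$ |
| groups | $nR$ |
| groups and loadings | $n(K-2R+\sqrt{2R})$ |

*Proof of Theorem 2.* For known loadings, write $J_r^\pm=\{k_r^\pm\}$. Let $Z$ collect the samples of the other $K-2R$ categories. By Lemma 2(a), any escape direction satisfies

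$$
N\succeq0,\qquad NZ=0,\qquad X_{k_r^+}^\top NX_{k_r^-}=0\quad(r\in[R]).
$$

Conversely, Lemma 2 extends any such nonzero $N$ to matrices $M_r$ supported on its nonzero rows and columns. Lemmas 1 and 3 now give (a) and the first claim of (b).

For known groups, take $J_r=I_r$, so that zero loadings stay in their own group. The argument for (2) applies to every group. It shows that $N$ annihilates $Z=(X_{k_1},\dots,X_{k_R})$ for some $k_r\in I_r$. Conversely, given such a nonzero $N\succeq0$, use in every group the loadings that were used for group $R$ in Theorem 1(b). Lemmas 1 and 3 apply again.

It remains to let $p\to\infty$. Write $X_k=X_k'+\sqrt\tau\,W_k$, where $W_k$ has independent standard normal entries and is independent of $X_k'$. Split the coordinates into $b=\lfloor p/v\rfloor$ disjoint blocks of size $v$. The part of $X'$ in each block has expected squared Frobenius norm at most $\mu=nKv/\tau$.

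Fix $\varepsilon>0$. By Markov's inequality, with probability at least $1-\varepsilon$ the squared norm is at most $2\mu/\varepsilon$ in at least $b/2$ blocks. Given $X'$, these blocks fall in the open set of Lemma 3(b) independently. Each does so with probability at least some $\eta_\varepsilon>0$ that does not depend on $p$. One success produces an escape direction. So the probability that none exists is at most $\varepsilon+(1-\eta_\varepsilon)^{b/2}$. ∎

## 3 Auxiliary Lemmas

We use standard dimension theory for real semialgebraic sets (Bochnak et al., 1998) and complex constructible sets. The dimension of a set is at most that of its image under a projection plus the largest fibre dimension. Projections do not increase dimension. A semialgebraic set of dimension $D$ contains a smooth $D$-manifold, and it is null if $D$ is less than the ambient dimension.

**Lemma 1.** *Let $U$ range over a nonempty closed set of feasible loading matrices. If there is an escape direction with $U$ in this set, then $\inf\mathcal L=-\infty$. Otherwise the infimum is attained.*

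*Proof.* We adapt the criterion for linear models (Bernstein et al., 2023, Theorem 2.1). Given an escape direction, take $\Theta_0=I+tN$ and $\Theta_r=tM_r$ with $t>0$. This point is feasible, and

$$
\mathcal L=\sum_k\operatorname{tr}S_k-\sum_k\log\det(I+tN_k).
$$

This tends to $-\infty$ with growing $t$, because $\sum_kN_k=KN\ne0$.

Conversely, take a feasible sequence with $\mathcal L\le C$. The columns of $U$ are orthonormal and sum to zero, so $\Theta_0=K^{-1}\sum_k\Omega_k$ and $\Theta_r=\sum_ku_{kr}\Omega_k$. In particular $\Theta_0\succ0$, so $\Theta_0$ has at most $s_0-p$ nonzero off-diagonal entries. With $t=\operatorname{tr}\Theta_0$, all the $\Omega_k$ and $\Theta_r$ have norm $O(t)$.

Suppose $t\to\infty$ along a subsequence. Pass to a limit $(U,N,M_1,\dots,M_R)$ of $(U,\Theta_0/t,\dots,\Theta_R/t)$. It has $\operatorname{tr}N=1$ and $N_k\succeq0$, and it obeys the sparsity bounds. Since

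$$
0\le\sum_k\langle S_k,\Omega_k\rangle\le C+Kp\log(Kt),
$$

we get $\langle S_k,N_k\rangle=0$, that is, $N_kX_k=0$. The limit is an escape direction.

If there is no escape direction, the sequence is therefore bounded. Then $\mathcal L\le C$ keeps each $\det\Omega_k$ away from zero. So the sublevel sets are compact. ∎

**Lemma 2.** *Fix $U$, $r$ and a symmetric $N$. The formula $M_r=-P_r/u_r^--Q_r/u_r^+$ is a bijection between symmetric decompositions $N=P_r+Q_r$ and symmetric matrices $M_r$. Here $P_r$ and $Q_r$ are positive multiples of $N+u_r^+M_r$ and $N+u_r^-M_r$.*

*(a) The conditions $N_k\succeq0$ and $N_kX_k=0$ hold for all $k\in J_r$ if and only if $P_r,Q_r\succeq0$ and*

$$
P_rX_k=0\ \ (k\in J_r^+),\qquad Q_rX_k=0\ \ (k\in J_r^-),\qquad NX_k=0\ \ (k\in J_r^\circ).
$$

*In that case $N\succeq0$, $X_k^\top NX_l=0$ for $k\in J_r^+$ and $l\in J_r^-$, and $M_r$ vanishes outside the nonzero rows and columns of $N$.*

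*(b) If $N\succeq0$ and $Y^\top NY'=0$, then $N=P+Q$ with $P,Q\succeq0$, $PY=0$ and $QY'=0$.*

*Proof.* For every real $u$,

$$
N+uM_r=(1-u/u_r^-)P_r+(1-u/u_r^+)Q_r.
$$

Taking $u=u_r^\pm$ gives the bijection. Both coefficients are positive for $u_r^-<u<u_r^+$. A positive combination of positive semidefinite matrices annihilates a vector exactly when each of them does. This gives the equivalence in (a). The remaining claims follow from $N=P_r+Q_r$ and $0\preceq P_r,Q_r\preceq N$.

For (b), take $Q=N^{1/2}\Pi N^{1/2}$ and $P=N-Q$, where $\Pi$ is the orthogonal projection onto the column space of $N^{1/2}Y$. ∎

**Lemma 3.** *Take $m\ge1$, $\rho\ge0$, $v=v(m,\rho)$ and $e=e(m,\rho)$. Given $Z\in\mathbb R^{p\times m}$ and $Y_r,Y_r'\in\mathbb R^{p\times n}$ for $r\le\rho$, call $N$ a solution if*

$$
N\succeq0,\qquad N\ne0,\qquad NZ=0,\qquad Y_r^\top NY_r'=0\quad(r\le\rho).
$$

*(a) For almost all data, every solution has at least $v$ nonzero diagonal entries and at least $e$ nonzero entries above the diagonal.*

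*(b) For $p=v$, a nonempty open set of data admits a solution with at most $e$ nonzero entries above the diagonal.*

*Proof.* Write $d=d_\rho$ and $w=w_\rho$. The proof uses Lemmas 6 and 7 below.

(a) Fix $Z$ with all minors nonzero. For a graph $G=(V,E)$ with $V\subseteq[p]$, let $\mathcal S_G$ be the space of symmetric $N$ with $NZ=0$ that are supported on the edges of $G$ and the diagonal positions in $V$. There are finitely many graphs. By Lemma 6, for almost all $(Y_r,Y_r')$, the support graph $G$ of every solution has $\dim\mathcal S_G\ge d$. We show that this forces $|V|\ge v$ and $|E|\ge e$.

Order $V$ by repeatedly deleting a vertex of minimum degree. Let $f_i$ be the degree of the $i$th vertex when it is deleted. Then $f_{i+1}\ge f_i-1$, the last term is $0$, and $\sum_if_i=|E|$.

If the first $i-1$ rows of $N\in\mathcal S_G$ vanish, then row $i$ has $f_i+1$ available entries. They satisfy $\min\{m,f_i+1\}$ independent linear equations. With $h_i=f_i+1-m$, this gives

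$$
d\le\dim\mathcal S_G\le\sum_i(h_i)_+ .
$$

Let $j$ be the number of positive $h_i$. The sequence $h_i$ falls by at most one at each step and ends at $1-m\le0$. So its $l$th positive term from the end is at most $l$. Hence $d\le T(j)$, and $j\ge w$.

After the last positive $h_i$, the degrees $f_i$ take each of the values $m-1,\dots,0$. Therefore

$$
|V|\ge j+m\ge v,\qquad |E|\ge d+(m-1)j+\binom m2\ge e .
$$

(b) Put $\delta=T(w)-d\le w-1$. We first find a nonempty open set $\mathcal O$ of matrices $Y_r,Y_r'\in\mathbb R^{w\times n}$ with the following property. Some nonzero $w\times w$ matrix $H\succeq0$ has at least $\delta$ zeros above the diagonal and satisfies

$$
\Phi(H):=(Y_r^\top HY_r')_{r\le\rho}=0 .
$$

For $\rho=0$, take $H=1$.

For $\rho=1$, we have $w=n+1$ and $\delta=1$. Let $y$ and $y'$ be normal vectors to the hyperplanes spanned by $Y_1$ and $Y_1'$. On the open set where $y_1y_2y_1'y_2'<0$, take $H=|y_1'y_2'|\,yy^\top+|y_1y_2|\,y'y'^\top$. Then $H_{12}=0$ and $\Phi(H)=0$.

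For $\rho\ge2$, start from the matrices of Lemma 7. The kernel of $\Phi$ contains $I$ and has dimension $\delta+1$. Its traceless part $\mathcal H$ has dimension $\delta$.

The orthogonal matrices that diagonalize a given nonscalar symmetric matrix form a set of dimension at most $\binom{w-1}2$. So those that diagonalize some element of the unit sphere of $\mathcal H$ form a set of dimension at most $\delta-1+\binom{w-1}2<\binom w2$. After an orthogonal change of basis, we may thus assume that no nonzero element of $\mathcal H$ is diagonal.

Then some $\delta$ entries above the diagonal are linearly independent functionals on $\mathcal H$. Let $\mathcal V$ be the space of symmetric matrices in which these entries vanish. It has dimension $\rho n^2+1$, and $\mathcal V\cap\ker\Phi=\mathbb RI$. So $\Phi|_{\mathcal V}$ is onto, and its kernel is a line that varies continuously with the data. For all nearby data, this line contains a positive definite matrix. This gives $\mathcal O$.

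Now let $p=v=m+w$. Split $Z$ into its first $m$ rows $Z_1$ and its last $w$ rows $Z_2$. Put $F=(-Z_2Z_1^{-1},\,I_w)$, so that $FZ=0$. The data with $Z_1$ invertible and $(FY_r,FY_r')_r\in\mathcal O$ form a nonempty open set. For these data, $N=F^\top HF$ is a solution. Its lower right block is $H$, so it has at most $\binom v2-\delta=e$ nonzero entries above the diagonal. ∎

**Lemma 4.** *Let $\mathcal S$ be any linear space of real symmetric matrices. Suppose its positive semidefinite elements of rank $q\ge1$ form a nonempty set of dimension $D$. For every integer $\ell\ge0$,*

$$
D>T(q)+q(\ell-1)\quad\Longrightarrow\quad\dim\mathcal S\ge D+T(\ell).
$$

*The bound is attained by the space of all symmetric matrices of order $q+\ell$.*

*Proof.* The last claim follows from $T(q+\ell)=T(q)+q\ell+T(\ell)$. For the bound, take a smooth $D$-manifold in the set, and a point on it. After a congruence, the point is $\operatorname{diag}(I_q,0)$. Nearby matrices of rank $q$ have the form

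$$
\begin{pmatrix}A&B\\B^\top&B^\top A^{-1}B\end{pmatrix}.
$$

Let $\Lambda$ denote the map to the lower right block. The tangent space lies in $\mathcal S\cap\ker\Lambda$, so

$$
\dim\mathcal S\ge D+\dim\Lambda(\mathcal S).
$$

The upper right blocks of the tangent vectors form a linear space $\mathcal B$ with $\dim\mathcal B\ge D-T(q)>q(\ell-1)$. Along a curve in the manifold whose velocity has upper right block $B$, the lower right block is $t^2B^\top B+o(t^2)$. Hence $B^\top B\in\Lambda(\mathcal S)$. By polarization,

$$
B^\top B'+B'^\top B\in\Lambda(\mathcal S)\qquad(B,B'\in\mathcal B). \tag{4}
$$

We now count leading entries, as in the classical bound for products of linear forms. Let $\mathcal B_j$ consist of the elements of $\mathcal B$ whose first $j-1$ columns vanish. Let $E_j\subseteq\mathbb R^q$ be the space of their $j$th columns. Then $\sum_j\dim E_j=\dim\mathcal B$.

Suppose $i\le j$ and $E_i\not\perp E_j$. Choose $B\in\mathcal B_i$ and $B'\in\mathcal B_j$ whose columns satisfy $\langle B_i,B_j'\rangle\ne0$. For $a\le b$, entry $(a,b)$ of (4) is $\langle B_a,B_b'\rangle+\langle B_a',B_b\rangle$. It vanishes unless $a\ge i$ and $b\ge j$, and it is nonzero at $(i,j)$. So different pairs $(i,j)$ give matrices with different lexicographically first nonzero entries. These matrices are linearly independent.

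Form the graph on $\{j:E_j\ne0\}$ that joins distinct $i,j$ when $E_i\not\perp E_j$. We have shown that $\dim\Lambda(\mathcal S)$ is at least its number of vertices plus its number of edges. Let $\chi$ be its chromatic number.

Each color class consists of mutually orthogonal subspaces of $\mathbb R^q$. So $\dim\mathcal B\le q\chi$, and $\chi\ge\ell$. In an optimal coloring every class is nonempty and every two classes are joined by an edge. Hence $\dim\Lambda(\mathcal S)\ge\chi+\binom\chi2\ge T(\ell)$. ∎

**Lemma 5.** *Let $H$ be a real or complex symmetric matrix of rank $q$. Among pairs of matrices with $n$ columns, the set $\{(Y,Y'):Y^\top HY'=0\}$ has codimension at least*

$$
c(q)=\begin{cases}nq-\lfloor q^2/4\rfloor,&q\le2n,\\ n^2,&q\ge2n.\end{cases}
$$

*The function $c$ is nondecreasing, and $n^2-c(q)\le(2n-q)^2/4$ for $q\le2n$.*

*Proof.* For $0\le a\le\min\{n,q\}$, the condition $\operatorname{rank}(HY)=a$ has codimension $(n-a)(q-a)$. Given such a $Y$, the matrix $Y'$ must satisfy $an$ independent linear equations. The total is $nq-a(q-a)$, whose minimum over $a$ is $c(q)$. The last two claims follow from the formula. ∎

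**Lemma 6.** *Let $\mathcal S$ be a linear space of real symmetric $p\times p$ matrices with $\dim\mathcal S<d_\rho$. For almost all $(Y_r,Y_r')_{r\le\rho}$, no nonzero $N\succeq0$ in $\mathcal S$ satisfies $Y_r^\top NY_r'=0$ for all $r\le\rho$.*

*Proof.* For $\rho=0$ we have $\mathcal S=0$, so let $\rho\ge1$. Fix a rank $q$ that occurs, and define $D$ as in Lemma 4. Normalize $\operatorname{tr}N=1$. By Lemma 5, the data that admit such an $N$ of rank $q$ form a set of dimension at most $D-1+2\rho np-\rho c(q)$. It therefore suffices to prove

$$
D\le\rho\,c(q). \tag{5}
$$

*Case $\rho\ge2$.* For $q\ge2n$, (5) follows from $D\le\dim\mathcal S\le\rho n^2$. Now let $t=2n-q>0$, and suppose $D\ge\rho c(q)+1$. Then

$$
\frac{D-T(q)}q>\rho\Big(n-\frac q4\Big)-\frac{q+1}2=\frac{\rho t-1}2+\frac{(\rho-2)q}4\ge\frac{\rho t-1}2 .
$$

So Lemma 4 applies with $\ell=\lceil\rho t/2\rceil$. Moreover,

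$$
T(\ell)\ge\frac{\rho^2t^2}8\ge\frac{\rho t^2}4\ge\rho\big(n^2-c(q)\big).
$$

This gives $\dim\mathcal S\ge\rho n^2+1$, a contradiction.

*Case $\rho=1$.* Here $\dim\mathcal S\le T(n+1)-2$. For $q\le n+1$, apply Lemma 4 with $\ell=n+1-q$. It shows that one of the following holds:

$$
D\le nq-\binom q2,\qquad\text{or}\qquad D\le T(n+1)-2-T(\ell)=nq-\binom q2+q-2 .
$$

Both bounds are at most $c(q)$. Indeed,

$$
\lfloor q^2/4\rfloor\le\min\Big\{\binom q2,\ \binom q2-q+2\Big\}.
$$

This is checked directly for $q\le3$, and it follows from $(q-2)(q-4)\ge0$ for $q\ge4$.

At $q=n+1$, the comparison gives $T(n+1)-2\le c(n+1)$. Since $c$ is nondecreasing, (5) also holds for all larger $q$. ∎

**Lemma 7.** *Suppose $\rho\ge2$ and $T(w)>\rho n^2$. There are real $w\times n$ matrices $Y_r,Y_r'$ with $Y_r^\top Y_r'=0$ for all $r\le\rho$, such that $\Phi(H)=(Y_r^\top HY_r')_{r\le\rho}$ maps the symmetric $w\times w$ matrices onto $\mathbb R^{\rho n^2}$.*

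*Proof.* Since $T(2n-1)<2n^2$, we have $w\ge2n$. We claim that

$$
T(w-q)>\rho\big(n^2-c(q)\big)\qquad(0\le q<w). \tag{6}
$$

For $q\ge2n$ the right side is zero. For $q<2n$, put $\theta=1-q/(2n)\in(0,1]$. Then $w-q\ge\theta w$, so

$$
T(w-q)\ge\theta^2T(w)>\theta^2\rho n^2\ge\rho\big(n^2-c(q)\big).
$$

Work first over $\mathbb C$, and put $\kappa=T(w)-\rho n^2$. The symmetric matrices of rank $q$ form a set of dimension $T(w)-T(w-q)$. By Lemma 5, for generic data the rank-$q$ elements of $\ker\Phi$ form a set of dimension at most

$$
T(w)-T(w-q)-\rho c(q).
$$

This equals $\kappa$ for $q=w$. By (6), it is less than $\kappa$ for $q<w$. On the other hand, $\ker\Phi$ is a linear space of dimension at least $\kappa$. Hence $\Phi$ is onto, and its kernel contains an invertible matrix, which we write as $C^\top C$. Replacing each $Y_r,Y_r'$ by $CY_r,CY_r'$ gives a complex configuration with the required properties.

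Surjectivity forces every $Y_r$ to have rank $n$. Choose an invertible $n\times n$ submatrix of each $Y_r$, and solve $Y_r^\top Y_r'=0$ for the corresponding rows of $Y_r'$. These rows become rational functions, with real coefficients, of the remaining entries. Some maximal minor of $\Phi$ is then a rational function of those entries that is not identically zero. It is therefore defined and nonzero at some real point. ∎
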